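# Two concave arcs make the kilter conditions CLS-complete

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Minimum cost flow; Out-of-kilter; Non-monotone networks; Continuous local search.

**Abstract.** The out-of-kilter method looks for a circulation and node potentials that put every arc on its kilter curve. Such a pair exists in every feasible network with finite bounds and continuous marginal costs, whether or not the curves are monotone. We study how much monotonicity is needed to find one. We consider networks without parallel arcs whose marginal costs are continuous and piecewise linear, with all data written in binary. If the non-monotone arcs have at most three end nodes in total, an exact pair can be computed in polynomial time. For every fixed arrangement of these arcs with four or more end nodes, the problem is complete for CLS = PPAD ∩ PLS. In particular, it is CLS-complete when two arcs have concave quadratic costs and all others have linear costs, even on networks of bounded treewidth. Consequently, finding a Karush–Kuhn–Tucker point of a quadratic program over a polytope is CLS-hard even for a concave objective whose Hessian has rank two.

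## 1. Introduction

The optimality conditions of the minimum cost flow problem [1] have a geometrical form. Each arc has a curve in the plane, and the point formed by its flow and its potential difference must lie on that curve. The out-of-kilter method of Fulkerson [2] and Minty [3] moves these points onto their curves. Shigeno et al. [4] widen the curves by an amount $\delta$ that is halved in each phase, and Ghiyasvand [5] carries out these phases with out-of-kilter steps. Convex quadratic costs can be handled in polynomial time, by Minoux [6], and in strongly polynomial time, by Végh [7].

All these algorithms need monotone curves. Monotonicity fails on an arc with economies of scale and, in an electrical network, on a negative resistance. Global minimization is then NP-hard [8]. For general quadratic programs, it is NP-hard with one negative eigenvalue [9]. It is polynomial for uncapacitated networks with fixed numbers of sources and concave arcs [10].

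The geometrical problem asks for less than a global minimum, and it has a solution in every feasible network. It belongs to the class CLS of Daskalakis and Papadimitriou [11], which equals PPAD ∩ PLS by a theorem of Fearnley et al. [12]. This class contains problems with no polynomial algorithm under cryptographic assumptions [13].

The closest earlier result is that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic function on a box is CLS-complete [14]. Anagnostides et al. [15] extended this to bilinear functions and to atomic network congestion games. These results place no bound on the number of nonconvex directions. In this paper, we show that two concave arcs in a single-commodity network are enough.

Section 2 gives the definitions and the known results that we use. Section 3 presents a polynomial algorithm, Section 4 presents the reduction, and Section 5 concludes.

### 1.1. Contribution of this paper

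Fix a simple graph $H$ without isolated nodes, and allow non-monotone curves only on a given copy of $H$ in the network. We classify the resulting problem for every $H$:

- If $H$ has at most three nodes, it is solvable in polynomial time (Theorem 3.2).
- If $H$ has at least four nodes, it is CLS-complete (Theorem 4.7).

Thus one arc, two adjacent arcs and a triangle are easy, while two disjoint arcs and a star with three arcs are hard. For two disjoint arcs $a,b$, the hard instances have the objective
$$\sum_{e\ne a,b}c_ex_e-\tfrac12x_a^2-\tfrac12x_b^2$$
and integer data. They stay hard when the curves are widened by $\delta=1$, as in [4,5]. To our knowledge, CLS-hardness was not known for quadratic programs with any constant number of negative eigenvalues.

The main new step is a linear-cost network of polynomial size whose response at its terminals is a known linear map plus a very small perturbation. The perturbation follows the gradient of a hard function of two variables. The concave arcs cancel the linear map, so the perturbation decides where the solutions lie.

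Several ingredients are borrowed.

- The algorithm combines the theory of complementary arcs [16,17] with binary search for Tarski fixed points [18].
- The gadget of Lemma 4.4 is the doubling step of Zadeh's networks [19], in the form used by Disser and Skutella [20].
- The series in Lemma 4.5 is classical, and Yarotsky [21] used it for a similar purpose.
- Storing computations in vertex names follows Rubinstein [22].
- Drawing paths as valleys follows [12,13], and removing crossings follows Chen and Deng [23].

Mehta's hardness theorem for games of constant rank [24] is an analogue of our result for PPAD.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $D=(N,A)$ be a directed graph with no loops and at most one arc between any two nodes. Section 4 uses parallel and opposite arcs of linear cost, which are understood to be subdivided.

Each arc $e=i\to j$ has finite rational bounds $l_e\le u_e$ and a *marginal cost* $c_e:[l_e,u_e]\to\mathbb R$. This function is continuous and piecewise linear, and it is given by its rational breakpoints. The arc is *monotone* if $c_e$ is nondecreasing and *linear* if $c_e$ is constant. A circulation is *feasible* if it satisfies the bounds, and its cost is
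$$\sum_{e\in A}\int_{l_e}^{x_e}c_e(t)\,dt. \tag{1}$$

Given potentials $\pi$, the *tension* of $e=i\to j$ is $\tau_e=\pi_i-\pi_j$ and its *reduced cost* is $r_e=c_e(x_e)-\tau_e$. A pair $(x,\pi)$ is *in kilter* if $x$ is a feasible circulation and, for every arc,
$$r_e>0\Rightarrow x_e=l_e,\qquad r_e<0\Rightarrow x_e=u_e. \tag{2}$$
The points $(x_e,\tau_e)$ allowed by the bounds and by (2) form the *kilter curve* $\Gamma_e$. It consists of the graph of $c_e$ and two vertical rays.

Conditions (2) are the KKT conditions for (1). Hence every local minimizer belongs to an in-kilter pair. If all arcs are monotone, they characterize the optimal pairs.

**Theorem 2.1 [25].** Convex quadratic programs can be solved exactly in polynomial time. In particular, an in-kilter pair of a feasible network with monotone arcs can be found in polynomial time. ■

For the second statement, use one variable for each piece of each marginal cost.

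**Theorem 2.2 [18].** An order-preserving map of a product of three chains, each of size at most $M$, has a fixed point that can be found with $O(\log^3M)$ evaluations. ■

### 2.2. The in-kilter problem

An instance of $\mathrm{Kilter}(H)$ is a feasible network with a specified set of arcs that form a copy of $H$ when directions are ignored. All other arcs are monotone. The task is to find an in-kilter pair.

For a circulation $x$, call $(x,\pi)$ *$\delta$-close* if each point $(x_e,\tau_e)$ is within distance $\delta$ of $\Gamma_e$ in the maximum norm. The $\delta$-optimality of [4,5] measures this distance horizontally, so it implies $\delta$-closeness. The next lemma uses a standard rounding argument (see [14]).

**Lemma 2.3.** There is a polynomial $q$ such that, for an instance of size $s$, any $2^{-q(s)}$-close pair can be turned into an in-kilter pair in polynomial time.

**Proof.** For each arc, choose a segment or ray of $\Gamma_e$ nearest to $(x_e,\tau_e)$. Over all circulations and potentials, minimize the largest distance from the point of an arc to its chosen piece. This is a linear program whose size is polynomial in $s$. Its optimum is therefore zero or greater than $2^{-q(s)}$, for a suitable $q$. The given pair excludes the second case. ■

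### 2.3. The class CLS

**Theorem 2.4 [12].** The following problem is in CLS. We are given $\varepsilon>0$, a nonempty polytope $\{x:Bx\le\beta\}$, and a function $f$ with Lipschitz gradient, where $f$ and $\nabla f$ are given by well-behaved arithmetic circuits. We must find a feasible $x$ and complementary multipliers $\lambda\ge0$ with $\|\nabla f(x)+B^{\mathsf T}\lambda\|\le\varepsilon$. ■

Objective (1) is a linear combination of affine functions and terms $\max(0,x_e-a)^2$, so it has such circuits. By Lemma 2.3, $\mathrm{Kilter}(H)$ is in CLS.

For hardness we use *End of Potential Line* [26] in the following form. Boolean circuits $S$ and $P$ map $\{0,\dots,2^n-1\}$ to itself. There is an arc $v\to w$ when $S(v)=w$, $P(w)=v$ and $w>v$. Vertex $0$ has an outgoing arc. A *solution* is a vertex other than $0$ that meets exactly one arc. The usual form reduces to this one by prefixing the name of each vertex with its potential.

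**Theorem 2.5 [12,27].** End of Potential Line is CLS-complete. ■

## 3. The algorithm for three nodes

Suppose that all non-monotone arcs join nodes of $\{1,2,3\}$. We may add arcs with $l_e=u_e=0$. We may also reverse an arc, negating its bounds and replacing $c_e(t)$ by $-c_e(-t)$. So we assume that the arcs between these nodes form a directed triangle $\Delta$. After scaling, all bounds are integers.

Let $K>0$ exceed the absolute value of every slope of every marginal cost. For $y\in\prod_{e\in\Delta}[l_e,u_e]$, let $\Phi_y(x)$ be objective (1) plus
$$\frac K2\sum_{e\in\Delta}(x_e-y_e)^2.$$
This function is separable and convex, and it is strictly convex in the flows on $\Delta$. All its minimizers therefore have the same restriction to $\Delta$, which we denote by $\Psi(y)$.

**Lemma 3.1.** If $y\le y'$, then $\Psi(y)\le\Psi(y')$.

**Proof.** Let $x$ and $x'$ minimize $\Phi_y$ and $\Phi_{y'}$. Decompose $x'-x$ into flows on simple cycles that agree in sign with $x'-x$. Let $d$ be the sum of the cycle flows that traverse some arc of $\Delta$ backwards.

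Any two arcs of $\Delta$ have a common node, which one enters and the other leaves. A simple cycle containing both traverses them in the same direction. Hence $d_e\le0$ on $\Delta$.

On every arc, $d_e$ lies between $0$ and $x'_e-x_e$. So $x+d$ and $x'-d$ are feasible, and convexity gives
$$\Phi_y(x+d)+\Phi_y(x'-d)\le\Phi_y(x)+\Phi_y(x').$$
It follows that
$$\Phi_y(x+d)+\Phi_{y'}(x'-d)\le\Phi_y(x)+\Phi_{y'}(x')+K\sum_{e\in\Delta}(y'_e-y_e)d_e.$$
The last sum is nonpositive, so $x+d$ also minimizes $\Phi_y$. Thus $d=0$ on $\Delta$, and no cycle of the decomposition traverses an arc of $\Delta$ backwards. ■

**Theorem 3.2.** If $H$ has at most three nodes, then $\mathrm{Kilter}(H)$ can be solved in polynomial time.

**Proof.** Choose an integer $k\ge0$ of polynomial magnitude with $K2^{-k}\le2^{-q(s)}$. Restrict $y$ to multiples of $2^{-k}$, and round $\Psi(y)$ down to such multiples. By Lemma 3.1, this is an order-preserving map of a finite grid. Theorems 2.1 and 2.2 give a fixed point $y$ in polynomial time.

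Compute an optimal pair for $\Phi_y$. At its flow, the modified marginal costs differ from the original ones by at most $K2^{-k}$. The pair is therefore $2^{-q(s)}$-close, and Lemma 2.3 completes the computation. ■

## 4. The reduction for four nodes

### 4.1. The framework of the reduction

Fix an instance of End of Potential Line of size $\nu$. The reduction has four steps.

1. Draw the instance as lattice paths described by a Boolean formula.
2. Use a maximum flow problem to define a function $F$ of two variables that has a direction of descent everywhere except near solutions.
3. Build linear-cost networks whose kilter curves follow prescribed oscillating curves.
4. Connect these networks so that every in-kilter pair gives an almost stationary point of $F$.

A small parameter $\varepsilon$ is chosen last. The notation $O^*(\cdot)$ hides factors bounded by $2^{\mathrm{poly}(\nu)}$, for a fixed polynomial. These factors never depend on $\varepsilon$.

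### 4.2. The lattice paths

Let $Z\subseteq\{0,\dots,M\}^2$. A *square* is a closed unit lattice square of the box $[0,M]^2$, with corners SW, SE, NW and NE. A corner is *occupied* if it belongs to $Z$, and a square is *empty* if it has no occupied corner. A square is *regular* if it is empty or if exactly one of SE and NW is occupied.

**Lemma 4.1.** In polynomial time we can compute an integer $M=2^r-1\ge7$ and a Boolean formula that decides membership in a set $Z\subseteq\{0,\dots,M\}^2$ from the bits of the coordinates, such that:

(a) The origin is occupied. Every nonempty square that touches the left or bottom side of the box has SW occupied. Every square that touches the top or right side is empty.

(b) From any square that is not regular, a solution can be computed in polynomial time.

**Proof.** We first make successors and predecessors easy to compute. The *forward list* of a vertex $v$ consists of the gate values, in topological order, in the computation of $S(v)$ and then $P(S(v))$. The *backward list* does the same for $P(v)$ and then $S(P(v))$. Both have the same length $L$. If $v\to w$ is an arc, the backward list of $w$ is the forward list of $v$ with its two parts exchanged.

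A *state* is a string $(v,t,z^-,z^+)$ of one of the following kinds, with incomplete lists padded by zeros:

- $0\le t\le L$, vertex $v$ has an incoming arc, $z^-$ is its backward list, and $z^+$ holds the first $t$ entries of its forward list;
- $L\le t\le2L$, vertex $v$ has an outgoing arc, $z^+$ is its forward list, and $z^-$ holds the first $2L-t$ entries of its backward list.

A state is determined by $(v,t)$. Join $(v,t)$ to $(v,t+1)$ whenever both are states, and join $(v,2L)$ to $(w,0)$ for every arc $v\to w$. The zero string is not a state; join it to the state $(0,L)$.

When strings are read as binary numbers, these arcs form disjoint increasing paths. Their ends are the zero string and the states $(v,L)$ with $v$ a solution.

Being a state can be checked gate by gate, because the complete list certifies the required arc. A step writes one gate value, erases one, or rearranges the string. Treating the $2L+1$ values of $t$ separately, we obtain circuits of constant depth, unbounded fan-in and polynomial size for the existence and the bits of the successor and predecessor.

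Draw each arc $\alpha\to\beta$ of the new graph from $(8\alpha,8\alpha)$ to $(8\beta,8\alpha)$ and then to $(8\beta,8\beta)$. Each horizontal or vertical line carries at most one segment. Segments meet only at shared ends or at proper crossings.

At a crossing, use coordinates centered there. Replace the parts within distance two of the center by the routes
$$(-2,0)\to(-2,2)\to(0,2)\quad\text{and}\quad(0,-2)\to(2,-2)\to(2,0).$$
We obtain lattice paths that move only right and up, with the same set of ends as before. Different paths are at distance at least two in the maximum norm. Let $Z$ be the set of their lattice points, and let $r$ be the length of the strings plus three.

Membership in $Z$ depends on the last three bits of the coordinates and on the segments at a nearest point of $8\mathbb Z^2$. Those segments are determined by comparisons with one successor and one predecessor. So membership has a constant-depth circuit, which unfolds into a formula of polynomial size.

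Only the drawing of the first arc comes within distance one of the left or bottom side. Nothing comes within distance one of the other sides. This gives (a).

A square meets at most one path, and such a path cannot contain both SE and NW. So a square that is not regular contains SW or NE but neither of the other corners. In the first case SW ends a path. In the second case NE starts a path and is not the origin. This gives (b). ■

### 4.3. The function $F$

Define the smooth step
$$\theta(t)=\begin{cases}0,&t\le0,\\2t^2,&0\le t\le\frac12,\\1-2(1-t)^2,&\frac12\le t\le1,\\1,&t\ge1.\end{cases}$$
Its derivative is Lipschitz, and
$$4\min\{\theta,1-\theta\}\le\theta'\le2. \tag{3}$$
A *wave* is a function on $[-4M,4M]$ of the form
$$b(t)=\beta_0+\beta_1t+\sum_j\lambda_j\sum_{m\ge0}\theta(t-a_j-mT_j). \tag{4}$$
It is given by finitely many integer parameters with $T_j\ge1$ and $a_j\le-4M$.

For $X\subseteq\mathbb Z$, put
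$$\chi_X(t)=\sum_{i\in X}\bigl(\theta(t-i+1)-\theta(t-i)\bigr).$$
On $[i,i+1]$, this interpolates the indicator of $X$ with weights $1-\theta(t-i)$ and $\theta(t-i)$. If $X$ is an interval of integers repeated periodically, the sum telescopes and $\chi_X$ is a wave.

We now build a maximum flow network whose capacities depend on a point $p=(p_1,p_2)$ of the box. For $a,a'\in\{0,1,2,3\}$, it has:

- an arc from the source to a node $s_a$, of capacity $\chi_{a+4\mathbb Z}(p_1)$;
- an arc from a node $t_{a'}$ to the sink, of capacity $\chi_{a'+4\mathbb Z}(p_2)$;
- a series-parallel network from $s_a$ to $t_{a'}$.

The last network represents the formula for $(4i'+a,\,4j'+a')\in Z$ in the bits of $i'$ and $j'$. Negations are moved to the variables, conjunctions become series connections, and disjunctions become parallel connections. A literal in a bit of $i'$ becomes an arc of capacity $\chi_X(p_1)$, where $X$ consists of the integers $i$ for which $\lfloor(i-a+1)/4\rfloor$ satisfies the literal. Bits are extended periodically to negative integers. Literals in the bits of $j'$ use $p_2$ and $a'$ in the same way. All capacities are waves.

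If the arc into $s_a$ has positive capacity, then $|p_1-i|<1$ for some $i=4i'+a$. The integers $i-1,i,i+1$ all give the quotient $i'$. Hence each literal in $i'$ has its exact truth value as its capacity. The same holds for $t_{a'}$ and $j'$. When both outer arcs have positive capacity, the network between them can therefore carry one unit if its lattice point is occupied, and nothing otherwise.

Let $\mu(p)$ be the maximum flow value. In the square with SW corner $(i,j)$, put $\xi=\theta(p_1-i)$ and $\zeta=\theta(p_2-j)$. The two columns supply $1-\xi$ and $\xi$, the two rows accept $1-\zeta$ and $\zeta$, and the occupied corners connect columns to rows. For regular squares with NW unoccupied, we get:

| Occupied corners | $\mu(p)$ |
|---|---|
| none | $0$ |
| SE | $\min\{\xi,\,1-\zeta\}$ |
| SW, SE | $1-\zeta$ |
| SE, NE | $\xi$ |
| SW, SE, NE | $\min\{1,\,\xi+1-\zeta\}$ |

The other regular squares are obtained by exchanging the coordinates. With $\sigma=p_1+p_2$ and $\Lambda=8M+8$, define
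$$F(p)=\max\{-\sigma-1,\ \sigma-\Lambda\mu(p)\}. \tag{5}$$
Away from the paths, $F$ decreases towards the origin. Each path is a valley that descends in the opposite direction.

**Lemma 4.2.** There is $C_1=O^*(1)$ with the following property. If $p$ lies in a regular square, then there is a vector $h$ with $\|h\|_2^2\le5$ such that, for $0<\delta\le1/C_1$, the point $p+\delta h$ lies in the box and
$$F(p+\delta h)\le F(p)-\delta+C_1\delta^2.$$

**Proof.** The conditions in Lemma 4.1(a) are symmetric in the coordinates, so assume that the square appears in the table. Write its entry as a minimum of functions $\ell$. On the square, $F$ is the maximum of the terms $-\sigma-1$ and $\sigma-\Lambda\ell$.

If $p+\delta h$ leaves the square, the capacities defining $\mu$ differ by $O(\delta^2)$ from their values at the nearest point of the square, because $\theta'(0)=\theta'(1)=0$. The same expression for $F$ is therefore valid up to $O^*(\delta^2)$.

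The terms and their gradients have Lipschitz constants $O^*(1)$. So we may ignore every term that is at least $1/2$ below $F(p)$ at $p$. It suffices to find a feasible $h$ along which every other term has derivative at most $-1$. A term with $\ell(p)\ge1/2$ can always be ignored, since its value is at most $-\sigma-4$.

**(i) The square is empty.** Only the term $\sigma$ matters. The square does not contain the origin, so some coordinate of $p$ is at least one. Let $h$ be the negative unit vector in that coordinate.

In the remaining cases, the square does not touch the right side, so we may move right.

**(ii) $\mu(p)\ge1/2$.** Only $-\sigma-1$ matters. Take $h=(1,0)$.

When $\mu(p)<1/2$, we may also move down. Indeed, if the square touches the bottom side, then SW and SE are occupied. Thus $\mu\ge1-\zeta$, which gives $p_2>1/2$.

**(iii) $\mu(p)\le1/(2\Lambda)$.** The term $-\sigma-1$ can be ignored. Take $h=(0,-1)$. Then $\sigma$ has derivative $-1$ and no $\ell$ decreases.

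**(iv) $1/(2\Lambda)<\mu(p)<1/2$.** Take $h=(2,-1)$, so that $-\sigma-1$ has derivative $-1$. Each $\ell$ with $\ell(p)<1/2$ is $\xi$, or $1-\zeta$, or their sum. By (3), its derivative along $h$ is at least $4\ell(p)>2/\Lambda$. So $\sigma-\Lambda\ell$ has derivative at most $-1$. ■

Next we express $F$ through node potentials.

**Lemma 4.3.** In polynomial time we can construct a directed graph $Q$ on a node set $W$, arc costs $d_{vw}\in\{-1,0,1\}$, and waves $b_{v1},b_{v2}$ for $v\in W$, such that:

(a) $\sum_vb_{v1}=\sum_vb_{v2}=0$.

(b) The set $Y=\{y:\ y_v-y_w\le d_{vw}\text{ for all arcs }v\to w\}$ is nonempty, and any two coordinates of a vector in $Y$ differ by at most one.

(c) With $b_v(p)=b_{v1}(p_1)+b_{v2}(p_2)$, every $p$ in the box satisfies
$$F(p)=\max_{y\in Y}\sum_vb_v(p)y_v. \tag{6}$$

**Proof.** Multiply the capacities defining $\mu$ by $\Lambda$. Join a new source $s$ to the old one by two arcs, of capacities $2p_1+1$ and $2p_2$. Call the sink $t$ and the capacities $\kappa_e(p)$. The maximum flow value is now $\min\{2\sigma+1,\Lambda\mu\}=\sigma-F(p)$.

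Let $W$ consist of the nodes of this network and one new node $o_e$ for each arc $e=i\to j$. The arcs of $Q$ are:

- $i\to o_e$ and $j\to o_e$, of cost $0$;
- $t\to s$, of cost $-1$;
- $s\to v$ for $v\ne s$ and $v\to t$ for $v\ne t$, of cost $1$.

Then $Y$ is given by $y_t\le y_v\le y_s=y_t+1$ and $y_{o_e}\ge\max\{y_i,y_j\}$. This proves (b). Define the waves by the identity
$$\sum_vb_v(p)y_v=(p_1+p_2)(y_s-y_t)-\sum_{e=i\to j}\kappa_e(p)(y_{o_e}-y_j).$$
Each capacity is a wave in one coordinate and occurs once with each sign, which gives (a).

In the box the capacities are nonnegative, so it is best to take $y_{o_e}-y_j=\max\{0,y_i-y_j\}$. Minimizing the last sum is then the minimum cut linear program. This proves (c). ■

### 4.4. Networks with a prescribed kilter curve

A *link* is a feasible network of linear arcs with two terminals $s$ and $t$. Let $\Phi(x)$ be the least cost of a flow of value $x$ from $s$ to $t$. The *characteristic* of the link is the set of pairs $(x,\tau)$ for which such a flow satisfies (2) with some potentials having $\pi_s-\pi_t=\tau$.

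By linear programming duality, the characteristic is the graph of the subdifferential of $\Phi$. It is a monotone curve with a point at every tension. A link *realizes $\gamma$ within $\eta$* on an interval if $|x-\gamma(\tau)|\le\eta$ at all points of its characteristic with $\tau$ in that interval.

Connecting links in parallel adds their flows at each tension. Scaling the bounds or the costs scales the corresponding axis. A parallel arc with equal bounds translates the flow. A series arc with sufficiently wide bounds translates the tension.

We say that a link has *type* $(a,T)$ if its flow values form $[0,a]$ and all slopes of $\Phi$ lie in $[0,T]$.

**Lemma 4.4.** By adding two nodes and four arcs to a link of type $(a,T)$, we obtain a link of type $(2a,2T)$. Its characteristic consists of the part of the old one with $\tau\le T$, together with the reflection of that part in the point $(a,T)$.

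**Proof.** Let $s',t'$ be the old terminals and $s,t$ the new ones. Add $s\to s'$ and $t'\to t$ with cost $0$. Add $s\to t'$ and $s'\to t$ with cost $T$. All four arcs have bounds $[0,a]$.

Suppose that the total flow is $x$, the old link carries $y$, and $s\to s'$ carries $z$. Then $s\to t'$, $s'\to t$ and $t'\to t$ carry $x-z$, $z-y$ and $x-z+y$. The bounds imply $y\le\min\{x,2a-x\}$, and equality is feasible with $z=\min\{x,a\}$.

The cost is $\Phi(y)+T(x-y)$, which is nonincreasing in $y$. The least cost is therefore $\Phi(x)$ for $x\le a$, and $\Phi(2a-x)+2T(x-a)$ for $x\ge a$. Taking slopes proves the lemma. ■

Suppose that a link of type $(a,T)$ realizes $\gamma$ within $\eta$ on $[0,T]$, where $\gamma(0)=0$ and $\gamma(T-\tau)=a-\gamma(\tau)$. Applying Lemma 4.4 $k$ times realizes $2^k$ consecutive translates of this curve, within the same $\eta$. We call this operation *repetition*.

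**Lemma 4.5.** Let $b$ be a wave as in (4), let $K\ge|\beta_1|+2\sum_j|\lambda_j|$ be an integer, and let $0<\eta<1$. A link that realizes $K\tau+b(\tau)$ within $\eta$ on $[-4M,4M]$ can be built in time polynomial in the encoding length of $b,K,M$ and in $\log(1/\eta)$.

**Proof.** We construct three kinds of curves in turn.

**(i) Linear pieces.** Apply Lemma 4.4 $k$ times to one arc with bounds $[0,1]$ and cost $1/2$, and scale both axes by $2^{-k}$. The result has type $(1,1)$ and realizes $\tau$ within $2^{-k}$ on $[0,1]$.

**(ii) Quadratic pieces.** After scaling and translation, a nonconstant nondecreasing quadratic on an interval becomes $\tau+\lambda\tau(1-\tau)$ on $[0,1]$, with $|\lambda|\le1$. Successive linear interpolation at the dyadic points gives
$$\tau+\lambda\tau(1-\tau)=\sum_{k\ge1}2^{-k}\bigl(\tau+\lambda\operatorname{dist}(\tau,2^{1-k}\mathbb Z)\bigr).$$
Each expression in parentheses is a convex combination of the two functions $\tau\pm\operatorname{dist}(\tau,2^{1-k}\mathbb Z)$.

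Each of those functions consists of $2^{k-1}$ equal ramps, separated by flat parts of the same length. To realize it, center one ramp in an interval of twice its length, apply repetition, and translate. The resulting link has type $(1,1)$.

Keep $k_0$ terms of the series and replace the rest by $2^{-k_0}\tau$. This adds an error of at most $2^{-k_0}$. The weights sum to one, so the parallel connection again has type $(1,1)$.

Now consider a continuous nondecreasing piecewise quadratic function that goes from $0$ to $a$ on $[0,T]$. Connecting one such link per piece in parallel realizes it by a link of type $(a,T)$.

**(iii) Waves.** Consider $2|\lambda_j|\tau+\lambda_j\theta(\tau-a_j)$ on the interval of length $T_j$ centered at $a_j+1/2$. It is piecewise quadratic and centrally symmetric, and it is nondecreasing by (3). After translation, (ii) and $O(\log(M+|a_j|))$ steps of repetition realize
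$$2|\lambda_j|\tau+\lambda_j\sum_{m\ge0}\theta(\tau-a_j-mT_j)$$
on $[-4M,4M]$. Connect these links in parallel. What remains of $K\tau+b(\tau)$ is an affine function of nonnegative slope, which is given by (i).

Errors add under parallel connection, scale with the flow, and do not grow under repetition. Polynomially many steps in (i) and terms in (ii) therefore give accuracy $\eta$. ■

### 4.5. The complete network

A graph with at least four nodes, none isolated, contains two disjoint edges or a star with three edges. We treat these two cases. Any further arcs of $H$ receive bounds $l_e=u_e=0$.

Let $R=|W|$ and let $0<\varepsilon<1$. Take terminals $1,2,3,4$ in the first case and $1,2,3$ in the second. Put $b_{vk}=0$ for $k\ge3$. Choose an integer $K=O^*(1)$ that satisfies Lemma 4.5 for all these waves and is at least $2+\max|b_{vk}|$. The network has three parts.

1. For every terminal $k$ and every $v\in W$, a link from $k$ to $v$ realizes $K\tau+b_{vk}(\tau)$ within $\varepsilon^2$ on $[-4M,4M]$.

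2. Every arc $v\to w$ of $Q$ has cost $\varepsilon d_{vw}$ and lower bound $0$. Its upper bound exceeds the sum of the largest absolute flow values of all links.

3. In the first case, the arcs $3\to1$ and $4\to2$ have marginal cost $-2x/(KR)$ and bounds $[0,KRM]$. In the second case, a new node $o$ has arcs to $1,2,3$ with marginal cost $-x/(KR)$. The first two have bounds $[0,KRM]$, and the third has bounds $[-3KRM,3KRM]$.

Every link can carry flow of value zero, so the network is feasible. Given a feasible circulation, let $J_k$ be the total flow from terminal $k$ into its links, and put $p_k=J_k/(KR)$. Conservation and the bounds give
$$p=(p_1,p_2)\in[0,M]^2,\qquad\sum_kp_k=0,\qquad|p_k|\le2M. \tag{7}$$

**Lemma 4.6.** There is $C_2=O^*(1)$ such that the point $p$ of every in-kilter pair satisfies
$$F(p')\ge F(p)-C_2\varepsilon-C_2\|p'-p\|_2^2\quad\text{for all }p'\in[0,M]^2.$$

**Proof.** Shift the potentials so that their sum over $W$ is zero, and write $\pi_v=\varepsilon y_v$ for $v\in W$. Let $x_{kv}$ be the flow through the link from $k$ to $v$, and put $\hat b_v=\sum_kx_{kv}$.

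**(i) The potentials on $W$.** By (2), the flow on $Q$ has minimum cost for the supplies $\hat b$, and $\pi$ is an optimal potential. Since $Y$ is nonempty, $Q$ has no negative cycle. So there is an acyclic optimal flow, and it reaches no upper bound.

Complementary slackness with that flow shows that all reduced costs on $Q$ are nonnegative. Hence $y\in Y$ and $|y_v|\le1$. Arcs carrying flow have zero reduced cost, so
$$\sum_v\hat b_vy_v=\max_{y'\in Y}\sum_v\hat b_vy'_v. \tag{8}$$

**(ii) The potentials of the terminals.** If $\pi_k>3M$, every link at $k$ has tension above $3M-1$. By monotonicity and the choice of $K$, its flow exceeds $K(3M-2)\ge2KM$. This contradicts (7). The case $\pi_k<-3M$ is symmetric.

All link tensions therefore lie in $[-4M,4M]$, and Taylor's formula gives
$$x_{kv}=K\pi_k-K\varepsilon y_v+b_{vk}(\pi_k)-\varepsilon y_vb'_{vk}(\pi_k)+O^*(\varepsilon^2). \tag{9}$$
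Sum over $v$. The second and third terms disappear, so
$$KRp_k=KR\pi_k-\varepsilon\sum_vy_vb'_{vk}(\pi_k)+O^*(\varepsilon^2).$$
In particular, $\pi_k=p_k+O^*(\varepsilon)$. Since the derivatives of the waves are Lipschitz, we obtain
$$\pi_k=p_k+\frac{\varepsilon g_k}{KR}+O^*(\varepsilon^2),\qquad\text{where }g_k=\sum_vy_vb'_{vk}(p_k). \tag{10}$$
Note that $g_k=0$ for $k\ge3$.

**(iii) The supplies.** By (7) and (10), $\sum_k\pi_k=O^*(\varepsilon)$. Summing (9) over $k$ gives $\hat b_v=b_v(p)+O^*(\varepsilon)$. Both supply vectors sum to zero, so the maxima in (6) and (8) may be restricted to vectors with entries in $[-1,1]$. Hence
$$\sum_vb_v(p)y_v\ge F(p)-O^*(\varepsilon). \tag{11}$$

**(iv) The concave arcs.** Let $r_k$ be the reduced cost of the concave arc entering terminal $k$. In the first case, $p_{k+2}=-p_k$ and $r_k=-2p_k+\pi_k-\pi_{k+2}$ for $k=1,2$.

In the second case, $r_k=-p_k+\pi_k-\pi_o$ for $k=1,2,3$. The third arc is strictly between its bounds, so $r_3=0$, and (10) gives $\pi_o=O^*(\varepsilon^2)$.

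In both cases, (10) yields
$$r_k=\frac{\varepsilon g_k}{KR}+O^*(\varepsilon^2),\qquad k=1,2.$$
By (2), $r_k(p'_k-p_k)\ge0$ for every $p'_k\in[0,M]$. Thus
$$g_k(p'_k-p_k)\ge-O^*(\varepsilon). \tag{12}$$

Finally, (6) and Taylor's formula give
$$F(p')\ge\sum_vb_v(p')y_v\ge\sum_vb_v(p)y_v+\sum_{k=1}^2g_k(p'_k-p_k)-O^*(\|p'-p\|_2^2).$$
Substituting (11) and (12) proves the lemma. ■

Lemmas 4.2 and 4.6 together give the main result.

**Theorem 4.7.** Let $H$ be a fixed simple graph with at least four nodes, none isolated. Then $\mathrm{Kilter}(H)$ is CLS-complete. Hardness holds for networks of bounded treewidth with integer data in which every arc is linear or has marginal cost $-x$. If $H$ has two disjoint edges, two arcs of the latter kind suffice. Otherwise, three suffice.

**Proof.** Membership was shown in Section 2.3. Choose an integer $C=O^*(1)$ with $C\ge\max\{1,C_1,C_2\}$, and put
$$\varepsilon=\frac1{25C^2},\qquad\delta=\frac1{12C}.$$
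By Lemma 4.5, the network can be built in polynomial time.

Let $p$ come from an in-kilter pair. If $p$ lay in a regular square, Lemmas 4.2 and 4.6 would give
$$-\delta+C\delta^2\ge-C\varepsilon-5C\delta^2.$$
This says that $\varepsilon\ge1/(24C^2)$, a contradiction. Hence any square containing $p$ yields a solution by Lemma 4.1(b). Theorem 2.5 gives hardness.

Scaling all costs makes the marginal costs of the concave arcs equal to $-x$. Scaling flows and tensions by a common integer then clears all denominators and preserves these marginal costs.

After a constant number of nodes are deleted, $Q$ is a subgraph of a disjoint union of subdivided series-parallel graphs. The terminals and the remaining nodes of $H$ are also constant in number. Each link is built by series connection, parallel connection and Lemma 4.4. By induction, it has a tree decomposition of width at most three with both terminals in one bag. The whole network therefore has bounded treewidth. ■

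**Corollary 4.8.** The following problems are CLS-hard:

(a) Finding a $1$-close pair, or a local minimizer, in a network with integer data, two arcs of cost $-x^2/2$, and linear costs elsewhere.

(b) Finding a KKT point for the minimization of $c^{\mathsf T}x-(x_1^2+x_2^2)/2$ over a polytope.

**Proof.** Take an instance from Theorem 4.7 with two concave arcs, and scale flows and tensions by $2^{q(s)}$. A $1$-close pair of the scaled instance gives a $2^{-q(s)}$-close pair of the original one, so Lemma 2.3 applies. Every local minimizer is a KKT point, and potentials for a KKT point can be found by linear programming. This proves the remaining claims. ■

## 5. Conclusion

For continuous piecewise linear marginal costs and a fixed simple graph of non-monotone arcs, the complexity of reaching the kilter curves depends only on the number of end nodes of those arcs. It is polynomial for at most three nodes and CLS-complete for four or more. Unless every problem in CLS has a polynomial algorithm, polynomial out-of-kilter methods therefore cannot be extended to all networks with two concave arcs.

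The reduction uses exponentially large bounds, and some growth of this kind is needed. Suppose that $k$ arcs have concave costs, all others are linear, and the bounds are integers of absolute value at most $U$. Some global minimizer is then integral, so one can be found by solving at most $(2U+1)^k$ linear flow problems. For fixed $k$, this is polynomial under the similarity assumption used in [5]. Our construction does not give planar networks, and we leave the planar case open.
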